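# Wavelet thresholding for densities with densely spaced discontinuities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wavelet estimator copes well with jumps that it can tell apart. We ask what happens when it cannot. The estimator is the hard-thresholded density estimator based on a continuous, compactly supported wavelet, and the target is a smooth density perturbed by $m-1$ equally spaced jumps of size $\pm\eta$. Hall, McKay and Turlach (1996) expanded the mean integrated squared error, up to an undetermined factor, when $m$ is small relative to the primary resolution level. Provided the bounds on the density leave room for the jumps, we find the order of the largest error for all $m$. This shows that their general upper bound can fail by a power of the sample size $n$. If also the jumps are dense and $m\eta^2$ is small relative to the finest resolution level, we obtain explicit constants for all but an exponentially small proportion of sign patterns. In their range of $m$ we identify the undetermined factor for every pattern, except at $n^{o(1)}$ values of $m$.

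*Key words and phrases.* Density estimation, discontinuity, equidistribution, mean integrated squared error, threshold, wavelet.

## 1. Introduction

An isolated jump disturbs only a few wavelet coefficients at each level, and so costs a thresholded estimator very little. Hall, McKay and Turlach (1996), hereafter HMT, asked how this cost accumulates over about $m$ jumps of size $\eta$. They gave an upper bound for mean integrated squared error (MISE) for all $m$, its order when $m=O(p)$, and an expansion when $m=o(p)$, where $p$ is the primary resolution level. The expansion contains a factor $\zeta_n$ that is only said to be bounded away from $0$ and $\infty$. Their Remark 2.2 suggests that no such expansion is possible when $m/p\to\infty$.

In this paper we remove the restriction on $m/p$. Let $\delta$ be the threshold, and suppose for this summary that the signal-to-noise ratio $\lambda=\eta^2/\delta^2$ places the last coefficients to exceed $\delta$ between the coarsest and finest levels used. If $m=O(\lambda)$, the jumps contribute an amount of order $m\delta^2$, whatever their signs. If $m/\lambda\to\infty$, the signs matter. The worst pattern costs $(m\eta\delta^2)^{2/3}$, whereas nearly every pattern costs a computable multiple of $\eta\delta m^{1/2}$. The last two statements assume that the bounds on the density leave room for the jumps.

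The worst-case result corrects the upper bound of HMT and their criterion for attaining the smooth rate. For sparse jumps we evaluate $\zeta_n$, outside a small set of arithmetically resonant values of $m$. The proofs use the self-similarity of the wavelet to control small coefficients, equidistribution to average over the positions of jumps, and concentration to average over their signs.

MISE formulas for a fixed piecewise-smooth density are due to Hall and Patil (1995). Hall, Kerkyacharian and Picard (1998) showed that block thresholding retains the smooth rate with polynomially many jumps. Donoho, Johnstone, Kerkyacharian and Picard (1996) gave rates over Besov classes, and our order $(m\eta\delta^2)^{2/3}$ is the familiar thresholding rate for Lipschitz constant $m\eta$. Oracle inequalities, such as that of Reynaud-Bouret, Rivoirard and Tuleau-Malot (2011), bound the risk up to logarithmic factors. Cohen and d'Ales (1997) and Aziznejad and Fageot (2020) studied noiseless wavelet approximation of random functions with jumps. We know of no earlier formula with exact constants for this estimator when $m/p\to\infty$.

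## 2. Methodology and theoretical results

### 2.1. Model for the target density

Fix $\beta>1$ and a function $g$ with $r\ge1$ continuous derivatives on $[0,1]$ and $\int_0^1g=1$. Let $m\ge2$ and $\eta>0$ depend on $n$. Given signs $\varepsilon_l=\pm1$, put
$$w(x)=\sum_{l=1}^{m-1}\varepsilon_lI(x>l/m),\qquad f=g+\eta\Big(w-\int_0^1w\Big)\ \text{ on }[0,1],$$
with $f=0$ elsewhere. Let $\mathscr F$ be the class of such $f$ with $\beta^{-1}\le f\le\beta$ on $[0,1]$. It contains the class of HMT, once a constant is added to their $g$. When we need $\mathscr F$ to be large we assume that, for a fixed $\gamma>0$,
$$\beta^{-1}+\gamma\le g\le\beta-\gamma,\qquad\eta\le\gamma.\tag{2.1}$$

### 2.2. Wavelet expansion

Condition (W) is that $\phi$ and $\psi$ are the real, continuous, compactly supported scaling function and wavelet of an orthonormal multiresolution analysis, that $\int\phi=1$, and that $\psi$ has exactly $r$ vanishing moments. After integer translations both have support $[0,N]$. For the wavelets of Daubechies (1992) with $r\ge2$, $N=2r-1$.

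We use local linear independence [Lemarié-Rieusset and Malgouyres (1991); see also Meyer (1991)]: if $\sum a_j\phi(\cdot-j)$ vanishes on an open interval, then $a_j=0$ whenever $(j,j+N)$ meets that interval. Since $\psi$ is a combination of $\phi(2\cdot-k)$, $0\le k\le N$, with nonzero first and last coefficients, it vanishes on no subinterval of $[0,N]$.

For $p>0$ and $i\ge0$, put $p_i=2^ip$, $\phi_j(x)=p^{1/2}\phi(px-j)$ and $\psi_{ij}(x)=p_i^{1/2}\psi(p_ix-j)$. Let $b_j$ and $b_{ij}$ be the coefficients of $f$ in this orthonormal basis.

### 2.3. Estimation

Let $\hat b_j$ and $\hat b_{ij}$ be the means of $\phi_j$ and $\psi_{ij}$ over a random sample of size $n$ from $f$. With $L=\log n$, a fixed $C>0$ and $q\ge1$, define
$$\hat f=\sum_j\hat b_j\phi_j+\sum_{i=0}^{q-1}\sum_j\hat b_{ij}I(|\hat b_{ij}|>\delta)\psi_{ij},\qquad\delta=C(2L/n)^{1/2},$$
and $\mathrm{MISE}(f)=\int E(\hat f-f)^2$. We assume that
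$$\eta=O(1),\qquad n/(p^{2r+1}L)\to0,\qquad p_qL^3/n\to0.\tag{2.2}$$
These conditions are weaker than those of HMT.

### 2.4. Main theorem

Put $\Psi(x)=\int_{-\infty}^x\psi$, $\|\Psi\|^2=\int\Psi^2$, $A=2C\pi^{-1/2}$ and
$$B=\frac{(\int y^r\psi)^2\int_0^1(g^{(r)})^2}{(r!)^2(1-2^{-2r})},\qquad S(x)=\sum_{i\ge0}2^{-i}\sum_j\Psi(2^ix-j)^2,$$
and let $\Lambda(y)=An^{-1}(Ly)^{1/2}n^{-C^2/y}$. The terms that we retain from HMT are
$$M(f)=\frac pn+Bp^{-2r}+(p_q-p)\int_0^1\Lambda(f)+\frac{f(0+)^2S(0)+f(1-)^2S(p_q)}{p_q}$$
and $\tau=\eta^2p_q^{-1}\sum_{l=1}^{m-1}S(p_ql/m)$.

Put $\lambda=\eta^2/\delta^2$. Let $p_*$ be the point of $[p,p_q]$ nearest to $\max\{\lambda,(m\lambda)^{1/2}\}$, and $p^*$ the point nearest to $\max\{\lambda,(m^2\lambda)^{1/3}\}$. Define
$$T=m\eta^2/p_*,\qquad e(x)=m\eta^2x^{-1}(1+m/x),\qquad R=\min\{1,e(p^*)\}.$$

Let $h(x)=x^2I(|x|\le1)$ and let $Z$ be standard normal. With $U$ uniform on $[0,1]$ and independent symmetric signs $\varepsilon_l$, put $\xi_i=\eta p_i^{-1/2}\sum_{l\ge0}\varepsilon_l\Psi\{p_i(l+U)/m\}$. The new terms are
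$$J_1=m\delta^2\sum_{i<q}\int h\{(\lambda/p_i)^{1/2}\Psi(x)\}\,dx+\frac{Nm}{n}\log_2^+\frac{p_*}{\max(m,p)},$$
$$J_2=\delta^2\sum_{i<q}p_i\,Eh\{\|\Psi\|(m\lambda)^{1/2}Z/p_i\},\qquad J_3(t)=\sum_{i<q}p_i\,E\{\xi_i^2I(|\xi_i|\le t\delta)\}.$$

The statement uses three further notions.

* Put $Q=\exp(L^{1/2})$. Call $m$ *resonant* if $m\ge p/L^3$ and $|kp_i-k'm|<Q$ for some integers $k'$, $1\le k\le Q$ and $0\le i<q$. Such an $m$ divides one of $O(Q^2L)$ positive integers of size $O(Qn)$. By the divisor bound, only $n^{o(1)}$ values of $m$ are resonant, whatever $p$ and $q$.
* Step 9 below defines a Lebesgue null set $\mathscr E\subset[1,2]$, depending only on $\psi$. Condition (E) is that the number of the form $2^ip/m$, $i\in\mathbb Z$, lying in $[1,2)$ has no limit point in $\mathscr E$ as $n\to\infty$.
* A property holds for *typical* $f$ if, for some $c>0$ and all large $n$, it fails for a proportion at most $e^{-cp_*}$ of $\mathscr F$.

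As usual, $\sim$ means that a ratio tends to 1, and $\asymp$ that it is bounded away from $0$ and $\infty$.

**THEOREM.** *Assume* (W) *and* (2.2).

(i) *Uniformly in $f\in\mathscr F$, $\mathrm{MISE}(f)=O\{M(f)+R\}$. If* (2.1) *holds, then*
$$\sup_{\mathscr F}\mathrm{MISE}(f)\asymp\sup_{\mathscr F}M(f)+R.$$
*If $m=O(p_*)$, then $R\asymp T$ and $\mathrm{MISE}(f)\asymp M(f)+T$ uniformly in $f$.*

(ii) *If $m=o(p_*)$, then uniformly in $f\in\mathscr F$,*
$$\mathrm{MISE}(f)\sim M(f)+\tau+J,$$
*where $0\le J=J(f)=O\{\min(m\delta^2,m\eta^2/p)\}$. If also $m$ is not resonant, and either $m=o(p)$ or* (E) *holds, then we may take $J=J_1$.*

(iii) *Assume* (2.1), *$m\eta^2=o(p_q)$ and $m/p_*\to\infty$. For each $\alpha>0$, typical $f$ satisfy*
$$\Big|\frac{\mathrm{MISE}(f)}{M(f)+\tau+J_2}-1\Big|\le\alpha.$$

(iv) *Assume* (2.1), *$m\eta^2=o(p_q)$, $m\asymp p_*$ and that $m$ is not resonant. For each $0<\alpha<\frac12$, typical $f$ satisfy*
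$$(1-\alpha)\{M(f)+\tau+J_3(1-\alpha)\}\le\mathrm{MISE}(f)\le(1+\alpha)\{M(f)+\tau+J_3(1+\alpha)\}.$$

*In* (iii) *and* (iv), *$\tau+J_2\asymp T$ and $\tau+J_3(1\pm\alpha)\asymp T$, respectively.*

**REMARK 2.1** (The factor $\zeta_n$). For $m=o(p)$, HMT write $J$ as $\zeta_nmn^{-1}\min(1,\rho)L$, where $\rho=n\eta^2/(pL)$. Suppose $m$ is not resonant. If $\rho\to0$ and $q\to\infty$, part (ii) gives $\zeta_n=2\|\Psi\|^2+o(1)$. If $\rho\to\infty$ and $\lambda=o(p_q)$, it gives
$$\zeta_n=2C^2\sum_{i\in\mathbb Z}\int h\{(2^{-i}\lambda/p)^{1/2}\Psi\}+N\frac{\log_2\rho}{L}+o(1).$$
For $x\ne0$, $\sum_{i\in\mathbb Z}h(2^{-i/2}x)\in(1,2]$. So the series lies in $[N,2N]$. It is periodic in $\log_2(\lambda/p)$, with mean $N/\log2$.

**REMARK 2.2** (Dense jumps). In (iii), suppose $p_*/p\to\infty$ and $p_q/p_*\to\infty$. Then $\tau=o(J_2)$ and
$$J_2=\{1+\vartheta_n+o(1)\}\,\frac{A\|\Psi\|}{\log2}\,\eta\Big(\frac{m\log n}{n}\Big)^{1/2},\qquad|\vartheta_n|<10^{-3}.$$
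Indeed, for $y>0$, $\sum_{i\in\mathbb Z}p_ih(yZ/p_i)=y|Z|2^{1-u}$, where $u$ is the fractional part of $\log_2\{p/(y|Z|)\}$. Expanding $2^{1-u}$ in a Fourier series gives the formula, with
$$|\vartheta_n|\le2\sum_{k\ge1}|\Gamma(1+\mathrm i\omega_k/2)|(1+\omega_k^2)^{-1/2},\qquad\omega_k=2\pi k/\log2.$$
If also $p^*<p_q$, then $R/T\asymp(m/\lambda)^{1/6}\to\infty$. So when $\sup M=o(R)$, some densities must be excluded from (iii).

**REMARK 2.3** (A correction). The bound (2.6) of HMT is false in general. Take $r=2$, $C^2\ge\beta$, $p=n^{1/5}$, $p_q\asymp n^{19/20}$, $m\asymp n^{9/10}$ and $\eta=n^{-3/4}$. Their bound is $O(n^{-4/5})$, whereas $R\asymp n^{-17/30}L^{2/3}$. The reason is that jumps of the same sign add within the support of a wavelet. The extremal density of Step 6 belongs to their class when its run length $k$ is even and $2k$ divides $m$.

**REMARK 2.4** (Necessary and sufficient conditions). Assume (2.1). By (i), $\hat f$ is consistent uniformly over $\mathscr F$ if and only if $m\eta=o(p_q)$. For typical $f$, $m\eta^2=o(p_q)$ suffices.

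Suppose also that $C^2\ge\beta$, $p\asymp n^{1/(2r+1)}$ and $n/p=O(p_q)$. Then the rate $n^{-2r/(2r+1)}$ holds uniformly over $\mathscr F$ if and only if
$$e(p_q)+\min\{m\delta^2,e(p)\}=O(p/n).$$
Here $e(p)=O(p/n)$ means that $m\eta^2=O(n^{-(2r-1)/(2r+1)})$ and $m\eta=O(n^{-(r-1)/(2r+1)})$. The second requirement is missing from HMT.

**REMARK 2.5** (What is not determined). We do not find the worst-case constant for dense jumps. Nor do we evaluate the constants in (ii) and (iv) when their arithmetic conditions fail, although (i) gives the order. The bounds in (iv) merge as $\alpha\to0$ unless a subsequential limit law of some $|\xi_i|/\delta$ has an atom at 1.

## 3. Proof of the theorem

Throughout, $K$ and $c$ are positive constants not depending on $n$ or $f$, and $n$ is large. We pass to subsequences when convenient. For Weyl's criterion and the Erdős–Turán and Koksma inequalities, see Kuipers and Niederreiter (1974).

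**STEP 1. Preliminaries.** By (2.2), $q=O(L)$, $p\ge n^c$, $p^{-r-1/2}=o(\delta)$ and $q\delta^2=o(p/n)$.

Put $I_{ij}=(j/p_i,(j+N)/p_i)$, and call $(i,j)$ *interior* if $I_{ij}\subset[0,1]$. At each level only $O(1)$ other intervals meet $[0,1]$. Extend $g$ continuously by constants outside $[0,1]$, and put $g_{ij}=\int g\psi_{ij}$. Then $b_{ij}=g_{ij}+c_{ij}+d_{ij}$, where
$$c_{ij}=-\eta p_i^{-1/2}\sum_l\varepsilon_l\Psi(p_il/m-j),\qquad d_{ij}=p_i^{-1/2}\{f(1-)\Psi(p_i-j)-f(0+)\Psi(-j)\}.$$
For interior pairs $d_{ij}=0$, and Taylor's formula gives
$$g_{ij}^2\le KBp_i^{-2r-1},\qquad\sum\nolimits_{\rm int}g_{ij}^2=\{1+o(1)\}Bp^{-2r}.$$
For other pairs $g_{ij}=O(p_i^{-3/2})$.

Let $o_{ij}$ be the oscillation of $w$ on $I_{ij}$, and $\Omega_i=\eta^2p_i^{-1}\sum_jo_{ij}^2$. Since $o_{ij}\le1+Nm/p_i$ and $c_{ij}^2\le K\eta^2o_{ij}^2/p_i$,
$$\#\{j:o_{ij}\ne0\}\le K\min(m,p_i),\qquad\sum_jc_{ij}^2\le K\Omega_i,\qquad\Omega_i\le Ke(p_i).\tag{3.1}$$

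Let $(\tilde p,D)$ denote either $(p^*,e(p^*))$ or $(p_*,T)$. The definitions give
$$\tilde p>p\ \Rightarrow\ \delta^2\min(m,\tilde p)\le D,\qquad\tilde p>\max(m,p)\ \Rightarrow\ \tilde p\le\lambda.\tag{3.2}$$
We shall also need
$$\Omega_i\le KD\tilde p/p_i\quad\text{whenever }p_i\ge\tilde p.\tag{3.3}$$
By (3.1), this holds for every $f$ for the first pair, and also for the second if $m=O(p_*)$.

The function $S$ is continuous and has period 1. If $S(x)=0$, the indicator of $(x,\infty)$ would have no wavelet coefficients at levels $i\ge0$ when $p=1$. Near $x$ it would then be a finite combination of translates of $\phi$, and so continuous. Hence $S\asymp1$ and $\tau\asymp m\eta^2/p_q$.

**STEP 2. Risk of one coefficient.** This step follows the normal approximation used by HMT. For $i<q$ the risk is
$$\rho_{ij}=E\{(\hat b_{ij}-b_{ij})^2I(|\hat b_{ij}|>\delta)\}+b_{ij}^2P(|\hat b_{ij}|\le\delta).\tag{3.4}$$
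It is always $O(\delta^2)$, so pairs that are not interior contribute $o(p/n)$.

Fix $0<\alpha<\frac16$ and put $\sigma_{ij}^2=\int\psi_{ij}^2f$. We claim that, uniformly over interior pairs, $\rho_{ij}$ lies between $\{1+o(1)\}\rho_{ij}^-$ and $\{1+o(1)\}\rho_{ij}^+$, where
$$\rho_{ij}^\pm=b_{ij}^2I\{|b_{ij}|\le(1\pm\alpha)\delta\}+n^{-1}\sigma_{ij}^2I\{|b_{ij}|>(1+\alpha)\delta\}+\Lambda(\sigma_{ij}^2).\tag{3.5}$$

Drop the subscripts. We have $n\operatorname{var}\hat b=\sigma^2+O(1/p)$, $\sigma^2\asymp1$ and $\Lambda(\sigma^2)=O(n^{-1-c})$. The standardized version $Z_n$ of $\hat b$ is a sum of independent centered terms bounded by $\epsilon=K(p_q/n)^{1/2}=o(L^{-3/2})$. For such sums, Theorems 2.1 and 2.2 of Fan, Grama and Liu (2013) give
$$\log\{P(\pm Z_n>z)/P(Z>z)\}=O\{z^3\epsilon+(1+z)\epsilon|\log\epsilon|\},\qquad0\le z\le c/\epsilon.$$
Use this up to some $z_n$ with $z_n/L^{1/2}\to\infty$ and $z_n^3\epsilon\to0$, and Bernstein's inequality beyond. It follows that $E\{Z_n^2I(\pm Z_n>u)\}\sim(2\pi)^{-1/2}ue^{-u^2/2}$ for $u\asymp L^{1/2}$. There are four cases.

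* If $|b|\le\delta L^{-2}$, the standardized thresholds satisfy $u^2/2=C^2L/\sigma^2+o(1)$. The two terms of (3.4) are asymptotic to $\Lambda(\sigma^2)$ and $b^2$.
* If $\delta L^{-2}<|b|\le(1-\alpha)\delta$, the first term is $O(n^{-1-c})=o(b^2)$ and the second is asymptotic to $b^2$.
* If $(1-\alpha)\delta<|b|\le(1+\alpha)\delta$, then $c/n\le E\min\{(\hat b-b)^2,b^2\}\le\rho\le b^2+\beta/n$.
* If $|b|>(1+\alpha)\delta$, then $|\hat b|\le\delta$ implies $|\hat b-b|\ge\alpha|b|/2$. The second term is therefore $O(n^{-1-c})$, and the first is asymptotic to $\sigma^2/n$.

This proves the claim.

**STEP 3. Small values of $\Psi$.** Write $\|\cdot\|_{\mathscr J}$ for the supremum on $\mathscr J$. We show that there is $a\in(0,1]$ such that, for every dyadic interval $\mathscr J\subset[0,N]$ with $|\mathscr J|\le\frac12$, every real $y$ and $0<t\le1$,
$$\begin{gathered}\{x\in\mathscr J:|\Psi(x)-y|\le t\|\Psi-y\|_{\mathscr J}\}\text{ is covered by}\\ \text{at most }1/t\text{ intervals of total length at most }Kt^a|\mathscr J|.\end{gathered}\tag{3.6}$$

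Let $\mathscr V$ be the finite-dimensional space of functions on $[0,1]$ whose derivatives are combinations of integer translates of $\phi$. Rescaled to $[0,1]$, the restriction of $\Psi-y$ to $\mathscr J$ lies in $\mathscr V$. Restricting to either half of $[0,1]$ and rescaling maps $\mathscr V$ into itself, injectively by local linear independence. So this operation multiplies the supremum by at least some $\vartheta\in(0,\frac12]$.

By equicontinuity of the unit sphere, there is $k\ge1$ such that each $v\in\mathscr V$ has $|v|\ge\frac12\sup|v|$ on some dyadic interval of length $2^{-k}$. Remove that interval, and repeat on each of the other $2^k-1$. After $s$ rounds, $(2^k-1)^s$ intervals of length $2^{-ks}$ remain, and $|v|\ge\vartheta^{ks}\sup|v|$ elsewhere. For $t<1$, the largest $s$ with $\vartheta^{ks}>t$ gives (3.6). The case $t=1$ is trivial.

Equivalence of norms also shows that the oscillation of $\Psi$ on $\mathscr J$ is of exact order $|\mathscr J|\,\|\psi\|_{\mathscr J}$, which is positive.

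Suppose a measure $\mu$ on $\mathscr J$ satisfies $\mu(I)\le\Gamma|I|/|\mathscr J|+\Delta$ for all intervals $I$, where $\Gamma\ge1\ge\Delta$. Applying (3.6) with $\max(t,\Delta^{1/2})$ in place of $t$ gives
$$\mu\{|\Psi|\le t\|\Psi\|_{\mathscr J}\}\le K\Gamma(t^a+\Delta^{a/2}),\qquad t>0.\tag{3.7}$$

**STEP 4. Coarse levels.** We prove that, if $\tilde p>p$,
$$\sum_{p_i<\tilde p}\sum_jc_{ij}^2I(|c_{ij}|\le2\delta)\le K\delta^2\min(m,\tilde p)+o(p/n).\tag{3.8}$$
Bounding the levels one at a time would lose a factor $L$.

If $m<p/L^3$, the left side is $O(qm\delta^2)=o(p/n)$, so suppose $m\ge p/L^3$. A level with $p_i\le Nm$ contributes at most $K\delta^2p_i$, and these bounds sum geometrically. By (3.2), the other levels have $Nm<p_i\le\lambda$.

For these, put $\theta_i=p_i/m$ and $t_i=2(p_i/\lambda)^{1/2}\le2$. Let $\Delta_i$ be the discrepancy of the points $l\theta_i$ modulo 1, $1\le l<m$. Consider the $N(m-1)$ points $l\theta_i-j$ in $[0,N)$. Let $G_i$ be the average of $h(\Psi/t_i)$ over them, and $\pi_i$ the proportion at which $|\Psi|\le t_i$. Each $I_{ij}$ contains at most one jump, so level $i$ contributes $4N(m-1)\delta^2G_i$. By (3.7),
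$$G_i\le\pi_i\le K(t_i^a+\Delta_i^{a/2}).\tag{3.9}$$
We must show that $\sum G_i\le K$. Note that $\sum t_i^{a/2}\le K$.

Call level $i$ bad if $m\operatorname{dist}(k\theta_i,\mathbb Z)<Q$ for some $1\le k\le Q$. At other levels the Erdős–Turán inequality gives
$$\Delta_i\le KQ^{-1}\log Q,\tag{3.10}$$
so their total is bounded. Since $m\ge n^c$, the bad levels are covered by $O(1)$ blocks, each starting at a bad level and containing $\lfloor\frac14\log_2m\rfloor$ consecutive levels.

Within a block, write $\theta_i=\nu_i/k_i+\omega_i$, with the fraction in lowest terms and both parts doubling from level to level. Initially $k_i\le Q$ and $|\omega_i|<Q/m$. The denominator halves until it reaches an odd value $k$, and then stays there. Put $y_i=m|\omega_i|$, and note that $k_i|\omega_i|\le m^{-1/2}$.

Any $k_i$ consecutive points $l\theta_i$ lie within $m^{-1/2}$ of a translate of $\mathbb Z/k_i$. Also, each residue class of $l$ modulo $k_i$ gives a progression with step $k_i|\omega_i|$ and length about $y_i$. Hence
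$$\Delta_i\le K\{\min(k_i^{-1},y_i^{-1})+m^{-1/2}\}.$$
By (3.9) and geometric summation, levels with $k_i\ne k$, or $y_i\ge1$, or $t_i\ge1/k$ have a bounded total. So do those with $1/(8k)\le y_i<1$, since there are $O(\log2k)$ of them and each has $\Delta_i\le K/k$.

At the remaining levels $k_i=k$, $y_i<1/(8k)$ and $t_i<1/k$. The points then form progressions of $m/k+O(1)$ terms, one next to each $z\in\mathbb Z/k$. Each lies within distance $y_i$ of $z$, on a side that is the same at all levels. Let $G_i(z)$ be the average of $h(\Psi/t_i)$ over this progression. It vanishes unless $|\Psi(z)|\le K/k$, which by (3.7) leaves $O(k^{1-a/2})$ values of $z$. It therefore suffices to show that
$$\sum_iG_i(z)\le K\log2k.$$

If $\omega_i=0$, the sum is $\sum_ih\{\Psi(z)/t_i\}\le2$. Otherwise let $\mathscr J_i$ be the dyadic interval with length in $(ky_i,2ky_i]$ that contains $z$ and extends to the relevant side. Its endpoint on that side is at distance at least $|\mathscr J_i|/k>y_i$ from $z$, so it contains the progression. Put $\varrho_i=\|\Psi\|_{\mathscr J_i}/t_i$. By (3.7), with $\Gamma=Kk$ and $\Delta=Kk/m$,
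$$G_i(z)\le K\min(\varrho_i^2,1,k\varrho_i^{-a})+Kk(k/m)^{a/2}.$$
The last term sums to $o(1)$. By Step 3, $\varrho_i$ is of the same order as the larger of $|\Psi(z)|/t_i$ and $|\mathscr J_i|\,\|\psi\|_{\mathscr J_i}/t_i$. The first decreases by a factor $2^{1/2}$ at each level. The second increases by at least that factor, because the intervals are nested and double in length. Along either sequence $\min(x^2,1,kx^{-a})$ sums to $O(\log2k)$. This proves (3.8).

**STEP 5. Reduction to the jump terms.** Assume (3.3). Choose even Lipschitz functions $\chi_\pm$ with
$$I(|x|\le1-3\alpha)\le\chi_-\le I(|x|\le1-2\alpha),\qquad I(|x|\le1+2\alpha)\le\chi_+\le I(|x|\le1+3\alpha).$$
For either choice $\chi$, put $\chi_{ij}=\chi(c_{ij}/\delta)$ if $i<q$, and $\chi_{ij}=1$ if $i\ge q$. Define
$$H_i=\sum_jc_{ij}^2\chi_{ij},\qquad H=\sum_iH_i,\qquad V=n^{-1}\sum_{i<q,\ \rm int}\sigma_{ij}^2I\{|b_{ij}|>(1+\alpha)\delta\}.$$
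Let $n_i=\#\{j:|c_{ij}|>\delta/2\}$. By (3.1)–(3.3), (3.8) and $q=O(L)$,
$$n_i\le KD\delta^{-2}\min(1,\tilde p/p_i),\qquad H\le KD+o(p/n),\qquad V\le KD.\tag{3.11}$$
In particular $\sum_{\rm int}g_{ij}^2(1-\chi_{ij})=o(D)$, because $p^{-2r-1}=o(\delta^2)$.

If $(i,j)$ is interior and $\eta o_{ij}\le L^{-2}$, then $\Lambda(\sigma_{ij}^2)\sim\Lambda\{f(x)\}$ uniformly on $I_{ij}$. By (3.1)–(3.3), at most $KnL^4D$ indices at any level $i<q$ have $\eta o_{ij}>L^{-2}$. Since $\Lambda=O(n^{-1-c})$,
$$\sum_{i<q,\ \rm int}\Lambda(\sigma_{ij}^2)=(p_q-p)\int_0^1\Lambda(f)+o(M+D).$$

Next, put $V_0=\sum_j\operatorname{var}\hat b_j$. Then $nV_0=p\int f(x)\sum_j\phi(px-j)^2dx+O(1)$, and the inner sum is periodic with mean 1. Integrating period by period and using the Cauchy–Schwarz inequality gives
$$V_0\asymp p/n,\qquad|nV_0/p-1|\le K(p^{-1}+\Omega_0^{1/2}).\tag{3.12}$$

By Parseval's identity, $\mathrm{MISE}=V_0+\sum_{i<q}\sum_j\rho_{ij}+\sum_{i\ge q}\sum_jb_{ij}^2$. Since $g_{ij}=o(\delta)$ for interior pairs, the first indicator in (3.5) may be replaced by $\chi_\pm(c_{ij}/\delta)$. Also $\sum_{i\ge q}\sum_jd_{ij}^2$ is the last term of $M$. Expanding the squares, we find that MISE is bounded below when $\chi=\chi_-$, and above when $\chi=\chi_+$, by
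$$M+(V_0-p/n)+H+V+2X_1+2X_2+o(M+D),\tag{3.13}$$
where
$$X_1=\sum\nolimits_{\rm int}g_{ij}c_{ij}\chi_{ij},\qquad X_2=\sum_{i\ge q}\sum_jd_{ij}c_{ij}.$$
As $|X_1|+|X_2|\le K(MH)^{1/2}$, it follows that
$$\mathrm{MISE}+D\asymp M+D.\tag{3.14}$$

**STEP 6. Proof of (i).** We have $M=o(1)$ and $\mathrm{MISE}\le V_0+Kp_q\delta^2+\int f^2=O(1)$. So (3.14), with $D=e(p^*)$, gives $\mathrm{MISE}+R\asymp M+R$. Only the lower bounds remain.

For a large constant $s$, choose $i_0$ with $sp^*\le p_{i_0}<2sp^*$. If $i_0\le i<q$, then $p^*\ge\max\{\lambda,(m^2\lambda)^{1/3}\}$, so $|c_{ij}|\le K\eta p_i^{-1/2}(1+m/p_i)\le\delta/2$. By Step 2,
$$\mathrm{MISE}\ge\tfrac12\sum_{i\ge i_0,\ \rm int}(g_{ij}+c_{ij})^2.\tag{3.15}$$

Suppose $m=O(p_*)$. Since $p_*\le p^*\le\max(p_*,m)$, we have $R\asymp T$. For large $s$, $p_{i_0}>Nm$, and so
$$\sum_{i\ge i_0,\ \rm int}c_{ij}^2=\eta^2p_{i_0}^{-1}\sum_lS(p_{i_0}l/m)\ge cT/s.$$
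The corresponding sum of $g_{ij}^2$ is at most $Ks^{-2}M$. By (3.14) and (3.15),
$$\mathrm{MISE}\ge cT/s-Ks^{-2}(\mathrm{MISE}+T),$$
with $c$ and $K$ independent of $s$. Taking $s$ large gives $\mathrm{MISE}\asymp M+T$. Under (2.1), alternating signs show that $\mathscr F$ is not empty.

Suppose instead that $m/p_*\to\infty$, so that $m/p^*\to\infty$, and assume (2.1). For another large constant $s'$, put
$$k=\lfloor\min\{\gamma/\eta,\ m/(s'p_{i_0})\}\rfloor\ge1.$$
Let the signs alternate in runs of length $k$, starting with $+1$. Both $w$ and $-w$ give members of $\mathscr F$. The function $w_0=(w-k/2)I_{[0,1]}$ satisfies $|w_0|\le k/2$ and $\int w_0^2\ge ck^2$. Within $[0,1]$ it has period $2k/m\le2/(s'p_{i_0})$ and mean zero over each period.

By uniform continuity of $\phi$, for large $s'$ its projection on the span of the $\phi(p_{i_0}\cdot-j)$ has squared norm at most $\frac12\int w_0^2$. Its coefficients at pairs that are not interior have sum of squares $O(k^2/p)$. Hence
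$$\sum_{i\ge i_0,\ \rm int}c_{ij}^2\ge c\eta^2k^2\ge cR.$$
Adding (3.15) for $w$ and $-w$ cancels the cross terms, and gives $\sup\mathrm{MISE}\ge cR$. This proves (i).

From now on $(\tilde p,D)=(p_*,T)$. Call a quantity *negligible* if, for each fixed $\alpha'>0$, it is at most $\alpha'(M+T)$ in absolute value. This is to hold for all $f$ in case (ii), and for typical $f$ in cases (iii) and (iv).

**STEP 7. Random signs.** Consider cases (iii) and (iv), so that $m\ge cp_*$. If $p_*<p_q$ then $T\le\delta^2p_*$, and otherwise $T=m\eta^2/p_q$. So $T\to0$, whence $\eta\to0$ and $m\eta^2=o(p_*)$.

Let the signs be independent and symmetric, with partial sums $w_l$. Put $b=\lfloor\gamma/(2\eta)\rfloor$ and $\vartheta=\pi/(2b)$. Stopping the martingale $\cos(\vartheta w_l)/\cos^l\vartheta$ when $|w_l|=b$ gives
$$P(f\in\mathscr F)\ge P\big(\max_l|w_l|<b\big)\ge\cos^{m-1}\vartheta\ge e^{-Km\eta^2}=e^{-o(p_*)}.$$
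Thus a property holds for typical $f$ as soon as it fails with probability $O(e^{-cp_*})$ under independent signs.

For $p_i\le m$, the maximal form of Hoeffding's inequality gives $E\exp(cp_io_{ij}^2/m)\le2$. Indices $j$ in one residue class modulo $N$ involve disjoint sets of signs. Hölder's and Markov's inequalities therefore give $P(\Omega_i>Km\eta^2/p_i)\le e^{-p_i}$ for a suitable $K$. For $p_i>m$ the bound on $\Omega_i$ follows from (3.1). Summing over $p_i\ge p_*$ shows that (3.3) holds for typical $f$.

**STEP 8. Cross terms.** We show that $X_2$, $X_1$ and $V_0-p/n$ are negligible.

In case (ii), $X_2=0$ because $m=o(p_q)$. Otherwise $X_2$ is a linear form in $O(m/p_q)$ signs, with coefficients $O(\eta/p_q)$. By Hoeffding's inequality, it exceeds $\alpha'\eta m^{1/2}/p_q$ in absolute value with probability at most $2e^{-cp_q}$. This suffices, since $\eta m^{1/2}/p_q\le K(M+T)$.

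For the other two terms there are three possibilities.

* Suppose $m=o(p)$. Then $\Omega_0\to0$, and (3.12) applies. The sum of $g_{ij}^2$ over interior pairs with $c_{ij}\neq0$ is $O(mBp^{-2r-1})=o(M)$, so $X_1=o(M+T)$.
* Suppose $m\ge cp$ and $T\ge cp\delta^2$. Then $V_0$, $p/n$ and $p^{-2r}$ are all $o(T)$, and hence so is $X_1$.
* Suppose $m\ge cp$ and $T=o(p\delta^2)$. By (3.2), $p_*=p$, so we are in case (iii) or (iv). For typical $f$, $\Omega_0\le KT\to0$, $\sum c_{ij}^2\le KT$ and $\max n_i=o(p)$. Thus $X_1=\sum_{\rm int}g_{ij}c_{ij}+o(M+T)$. This sum is a linear form in the signs, with variance at most $KmB\eta^2p^{-2r-2}\le KMT/p$. Hoeffding's inequality shows that it is negligible.

Up to negligible terms, MISE therefore lies between the two versions of $M+H+V$.

**STEP 9. Proof of (ii).** Since $m=o(p_q)$, $\sum_{i\ge q}H_i=\tau$. If $p_*<p_q$, then $T=\min(m\delta^2,m\eta^2/p)$ and (3.11) bounds $H+V$. If $p_*=p_q$, then $p_q\le\lambda$, and (3.8) together with $V\le Kqm/n$ gives $H+V-\tau\le Km\delta^2+o(p/n)$. As $\mathrm{MISE}\asymp M+T$, the first assertion follows.

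If $m<p/L^3$, both $H+V-\tau$ and $J_1$ are $o(p/n)$. So assume that $m\ge p/L^3$ and is not resonant. Then (3.10) holds for all $i<q$. Fix a large $s$.

*Fine and central levels of $H$.* Levels with $p_i>sp_*$ contribute $O(T/s)$ to both $H$ and the sum in $J_1$. Suppose $p_*/s\le p_i\le sp_*$ and $i<q$. The functions $y\mapsto y^2\chi(\kappa y)$ are Lipschitz on bounded sets, uniformly in $\kappa>0$. Koksma's inequality therefore gives
$$H_i=m\eta^2p_i^{-1}\int\Psi^2\chi\{(\lambda/p_i)^{1/2}\Psi\}+o(T).$$
By (3.6), replacing $\chi$ by the indicator of $[-1,1]$ changes this by $O(s\alpha^aT)$, and yields the $i$th term of $J_1$.

*Coarse levels of $H$.* Levels with $p_i<p_*/s$ exist only if $p_*>p$, and then $p_*\le\lambda$ and $m\delta^2\le T$. By (3.6), their terms in $J_1$ total $O(s^{-a/2}T)$. By (3.9), those with $p_i>Nm$ contribute $O(s^{-a/2}T)+o(T)$ to $H$. Those with $p_i<m/s$ contribute $O(T/s)$. There remain boundedly many levels with $m/s\le p_i\le Nm$, and none if $m=o(p)$.

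To treat them, we define $\mathscr E$. For a finite sign sequence $\varepsilon=(\varepsilon_0,\dots,\varepsilon_k)$, let $\mathscr Z_\varepsilon\subset\mathbb R^2$ be the zero set of
$$Y_\varepsilon(x,\theta)=\sum_{l=0}^k\varepsilon_l\Psi(x+l\theta).$$
We claim that its boundary $\partial\mathscr Z_\varepsilon$ is null. Take a Lebesgue density point $(x,\theta)$ of $\mathscr Z_\varepsilon$ at which no $x+l\theta$ is a dyadic rational, and fix $l_0$. Difference $Y_\varepsilon$ once in each direction $(-l,1)/(l_0-l)$, $l\ne l_0$, with a common increment. This removes every term but one, and leaves a $k$th difference of $\Psi$ near $x+l_0\theta$.

Let $v_1,v_2,\ldots\in\mathscr V$ be the rescaled restrictions of $\Psi$ to the successive dyadic intervals containing $x+l_0\theta$. By the density property, each fixed $k$th difference of $v_\nu$ vanishes outside a set whose measure tends to $0$ as $\nu\to\infty$. Suppose no $v_\nu$ is a polynomial of degree below $k$. Normalize the $v_\nu$ modulo such polynomials and take a subsequential limit. The limit is continuous, is not such a polynomial, and has all its $k$th differences zero, which is impossible.

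So $\Psi$ is a polynomial near each $x+l\theta$, and $Y_\varepsilon$ is a polynomial near $(x,\theta)$. It vanishes there on a set of positive measure, and hence identically. Thus almost every point of $\mathscr Z_\varepsilon$ is an interior point, as claimed.

By Fubini's theorem, the set $\mathscr E_0$ of $\theta>0$ for which some section $\{x:(x,\theta)\in\partial\mathscr Z_\varepsilon\}$ has positive measure is null. Put $\mathscr E=[1,2]\cap\bigcup_{i\in\mathbb Z}2^i\mathscr E_0$.

At a remaining level we may assume, by (E), that $\theta_i\to\theta\notin\mathscr E_0$. Let $u_j$ be the fractional part of $-j/\theta_i$. For interior $j$,
$$c_{ij}=-\eta p_i^{-1/2}Y_\varepsilon(\theta_iu_j,\theta_i)\tag{3.16}$$
for one of finitely many $\varepsilon$. The $u_j$ are asymptotically uniformly distributed. Indeed, their Weyl sum at a fixed frequency $k'\ge1$ is at most $K/\operatorname{dist}(k'm,p_i\mathbb Z)\le K/Q$, after normalization, since $m$ is not resonant.

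If $0<|c_{ij}|\le2\delta$, then $0<|Y_\varepsilon(\theta_iu_j,\theta_i)|\le2(p_i/\lambda)^{1/2}\to0$. By compactness, $\theta_iu_j$ then lies within $o(1)$ of the compact null set $\{x\in[0,\theta]:(x,\theta)\in\partial\mathscr Z_\varepsilon\}$. There are $o(m)$ such $j$, so $H_i=o(m\delta^2)=o(T)$.

*The term $V$.* By (3.1), (3.2) and (3.11), levels with $p_i\le Nm$ or $p_i\ge p_*$ contribute $O(T/L)$. If $p_*=p$ there are no others, and the last term of $J_1$ is zero. Otherwise $m\delta^2\le T$, and there are $\log_2^+\{p_*/\max(m,p)\}+O(1)$ other levels.

At these, (3.9) and (3.10) give $\sum\pi_i=O(1)$. So, with total error $O(m/n)=o(T)$, we may count all $N$ indices $j$ with $l\theta_i-j\in[0,N)$, for each $l$. For a given $l$ their values of $\sigma_{ij}^2$ sum to
$$Nf(l/m-)+\eta\varepsilon_l\Theta(l\theta_i)+O(1/p),$$
where $\Theta$ has period 1 and $\Theta(x)=\sum_{k=0}^{N-1}\int_{x+k}^N\psi^2$ on $[0,1)$. Now $\sum_lf(l/m-)=m+O(1)$, which produces the last term of $J_1$. Also $\eta\sum_l\varepsilon_l=O(1)$ because $f$ is bounded, so we may replace $\Theta$ by $\Theta_0=\Theta-\int_0^1\Theta$.

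Group the levels into blocks of $s$ consecutive ones; those left over contribute $O(sm/n)$. By (3.10), the terms in $\Theta_0$ from one block total at most
$$\frac{K}{n}\sum_l\Big|\sum_{k<s}\Theta_0(2^kl\theta_i)\Big|=\frac{Km}{n}\Big\{\int_0^1\Big|\sum_{k<s}\Theta_0(2^kx)\Big|dx+o(1)\Big\}$$
in absolute value, where $i$ is the first level of the block. The integral is $o(s)$ as $s\to\infty$, by the ergodic theorem for the doubling map. There are $O(L/s)$ blocks, so their total is an arbitrarily small multiple of $m\delta^2\le T$.

Letting $n\to\infty$, then $\alpha\to0$, then $s\to\infty$ proves (ii).

**STEP 10. Proof of (iii) and (iv).** Here $m\ge cp_*$, so (3.2) gives $\delta^2p_*\le KT$ if $p_*>p$. By (3.11) and $n_i\le Kp_i$, $V=O(T/L)$ for typical $f$. Under independent signs, $\sum_{i\ge q}EH_i=\tau$.

A level with $p_i<p_*/s$ contributes $O(\delta^2p_i)$ to each of $H$, $EH$, $J_2$ and $J_3$. A level with $p_i>sp_*$ contributes $O(m\eta^2/p_i)$ to each, for typical $f$. These contributions total $O(T/s)$.

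For $p_*/s\le p_i\le sp_*$, the variables $y_{ij}=p_ic_{ij}/(\eta m^{1/2})$ are uniformly sub-Gaussian, and independent within residue classes of $j$ modulo $N$. We have $H_i=m\eta^2p_i^{-2}\sum_jy_{ij}^2\chi_{ij}$, a sum of $O(p_i)$ subexponential terms. Bernstein's inequality gives
$$P(|H_i-EH_i|>\alpha'T)\le Ke^{-cp_*},$$
so $H_i-EH_i$ is negligible. It remains to evaluate $EH_i$ for $i<q$. Pairs that are not interior contribute $o(T)$.

In case (iii), $m/p_i\to\infty$. By Lindeberg's theorem, $y_{ij}$ converges in law to $\|\Psi\|Z$, uniformly over interior $j$. The $y_{ij}^2$ are uniformly integrable, and the functions $y^2\chi(\kappa y)$, $\kappa>0$, are locally equicontinuous. Hence $EH_i$ equals the $i$th term of $J_2$, up to $O(s\alpha T)+o(T)$.

In case (iv), $p_i\asymp m$. By (3.16), $E(c_{ij}^2\chi_{ij})$ is a function of $u_j$ with Lipschitz constant $O(\eta^2/p_i)$, and $\eta^2\asymp T$. The $u_j$ are asymptotically uniform, as in Step 9. Hence
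$$EH_i=p_iE\{\xi_i^2\chi(\xi_i/\delta)\}+o(T),$$
and the main term lies between the $i$th terms of $J_3(1-3\alpha)$ and $J_3(1+3\alpha)$.

The bounds on individual levels show that $\tau$, $J_2$ and $J_3$ are $O(T)$. For the reverse inequality, choose $i$ with $sp_*\le p_i<2sp_*$. If $i\ge q$, then $\tau\ge cT/s$. Otherwise $p_*\ge\max\{\lambda,(m\lambda)^{1/2}\}$. For large $s$, the $i$th term of $J_2$ is then at least $cT/s$. So is that of $J_3(\frac12)$ in case (iv), because $|\xi_i|\le\delta/2$.

All errors are therefore relative errors. Choosing $s$ large and then $\alpha$ small proves (iii) and (iv). $\square$
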